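# A Short Proof of the PTAS for Single-Bin Vector Packing with a Sharable Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A knapsack has a limited volume and a limited number of compartments. Every item has a size, a profit and a color. Sizes add up, whereas compartments are charged only once for each color that is packed. We seek a most profitable set of items that respects both limits. Shachnai and Tamir proved that this single-bin problem has a *polynomial time approximation scheme (PTAS)*, by reducing it to a multiple choice knapsack problem and rounding a linear program.

We give a short, self-contained proof of their theorem, for arbitrary nonnegative sizes, profits and compartment requirements, and any number of colors. After guessing the largest items of an optimal solution, we run one dynamic program and delete one item. The proof needs no linear program, no ordering by profit/size ratio, and no lemma on the cost of shrinking the knapsack. For $n$ items, the scheme finds a $(1-\varepsilon)$-approximation in $O(\varepsilon^{-2}n^{\lceil 1/\varepsilon\rceil+7})$ arithmetic operations.

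## 1 Introduction

### 1.1 Problem Statement

In *vector packing with a sharable dimension (VPSD)*, items compete for two resources. Each item consumes its own portion of the first resource. One allocation of the second resource serves all the items of a color. The problem is due to Shachnai and Tamir [12], and we study it for a single bin.

Formally, the bin has volume $V$ and $C$ compartments. Each item $i\in I=\{1,\dots,n\}$ has a size $s_i$, a profit $p_i$, and one of $M\le n$ colors. Color $k$ requires $c_k$ compartments. All numbers are nonnegative integers written in binary; rational inputs can be scaled to this form. For $S\subseteq I$, let
$$
s(S)=\sum_{i\in S}s_i,\qquad p(S)=\sum_{i\in S}p_i,\qquad c(S)=\sum_{k:\ \text{color } k \text{ occurs in } S}c_k .
$$
The set $S$ is *feasible* if $s(S)\le V$ and $c(S)\le C$. We write $OPT$ for the maximum profit of a feasible set. A PTAS finds a feasible set of profit at least $(1-\varepsilon)OPT$, in polynomial time for each fixed $\varepsilon>0$.

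When all the items have different colors, this is the two-dimensional knapsack problem. Hence no scheme runs in time $f(\varepsilon)$ times a fixed polynomial, unless $W[1]=FPT$ [8].

### 1.2 Applications

The model arises in data placement for media servers [12] and in distributed caching [3]. There the bin is a disk or a cache, a color is a file, and an item is a request for that file. Every request that is served uses bandwidth, but the file is stored only once. The single-bin problem is also a subroutine for systems with many devices: Fleischer et al. [3] turn a single-bin PTAS into a $(1-1/e-\varepsilon)$-approximation for multiple bins.

### 1.3 Our Results

We give a new proof of the theorem of Shachnai and Tamir that VPSD with a single bin admits a PTAS [12, Theorem 2.4].

- For every single-bin instance and every $0<\varepsilon<1$, a deterministic combinatorial algorithm finds a feasible set of profit at least $(1-\varepsilon)OPT$ in $O(\varepsilon^{-2}n^{\lceil1/\varepsilon\rceil+7})$ arithmetic operations (Theorem 2.3). Section 2 contains the whole proof and uses no outside result.
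- The proof has two further consequences for a single bin (Section 3). For fixed $\varepsilon$, one list of polynomially many sets serves all values of $V$ and $C$. Also, items may have several colors, provided that we are given an order in which the items of each color are consecutive.

The schemes of [12] for special multiple-bin instances are separate results, and we do not reprove them.

The idea is to guess the $q\approx1/\varepsilon$ *largest* items of an optimal solution, rather than the most profitable ones. Let $\sigma$ be the smallest guessed size. The other items of that solution have size at most $\sigma$. Rounding such sizes down to multiples of $\sigma/n$ gives a table of polynomial size, and overfills the bin by at most $\sigma$. Deleting *any* guessed item repairs this, and one of the guessed items carries at most a $1/q$ fraction of the optimal profit.

### 1.4 Related Work

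**Proofs of the theorem.** The proof in [12] first guesses the optimal profit. It then runs a knapsack dynamic program within each color, obtaining an instance of two-dimensional multiple choice knapsack. That instance is solved by the method of Frieze and Clarke [4]: enumerate the most profitable choices, compute a basic solution of a linear program, and bound the number of its fractional variables. Patt-Shamir and Rawitz [10] extended this last stage to any fixed dimension. The paper [12] also has a combinatorial scheme, restricted to instances whose profits are proportional to the sizes.

Fleischer et al. [3] gave another single-bin scheme. According to [12], it simplifies the original one and also covers a fractional variant, which we do not consider. We rely on that description and make no step-by-step comparison with their argument.

**The closest techniques.** Papadimitriou and Yannakakis [9] showed how pseudo-polynomial algorithms yield near-optimal solutions that slightly exceed their budgets. Grandoni and Zenklusen [6, Theorem 2] removed the excess for independence systems. They guess the most profitable elements and shrink the residual budgets. A greedy argument on profit/size ratios then shows that the shrinking costs little.

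Recently, Bringmann, Kulik and Węgrzycki [1, Section 3] gave a simple scheme of this form for vector knapsack, with running time $n^{1/\varepsilon}(n/\varepsilon)^{O(1)}$ in two dimensions. It combines rounding and dynamic programming with a slack-generating lemma, which they prove using basic solutions of a linear program. Their main algorithm is faster, with exponent $1/(2\varepsilon)+O(1)$ in two dimensions.

Either of these templates could be adapted to colors with a table like the one in Lemma 2.1, so avoiding an LP solver is not in itself new. Our simplification is to remove the shrunken instance and the lemma that analyzes it. Once the guess is made by size, their work is done by two inequalities about the deleted item, displayed in (4) below.

**Borrowed ideas.** Partial enumeration for knapsack goes back to Sahni [11], and profit scaling to Ibarra and Kim [7]. Making room by discarding the least profitable of several large objects is a familiar averaging argument. It is applied to bins by Chekuri and Khanna [2] and in [12, Lemma 7.2]. Gálvez et al. [5, Appendix E.2] use a related argument on item sizes, for generalized assignment with a constant number of bins.

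## 2 An Approximation Scheme for a Single Bin

Number the items so that those of each color are consecutive. A *step* is an arithmetic operation, a comparison, or a table access.

### 2.1 A Dynamic Program

This is the only part of the proof that deals with colors. Let $G$ and $J$ be disjoint sets of items. Suppose that each $i\in J$ has a *label* $\ell_i\in\{0,\dots,A\}\times\{0,\dots,B\}$, where $A,B\ge1$. For $R\subseteq J$, write $\ell(R)=\sum_{i\in R}\ell_i$.

**Lemma 2.1** *In a total of $O(n^4AB)$ steps we can find, for every $z\in\{\ell(R):R\subseteq J\}$, a set $R_z$ that minimizes $c(G\cup R)$ over all $R\subseteq J$ with $\ell(R)=z$.*

**Proof:** Introduce a colorless dummy item $0$, and put $\max\emptyset=0$. For $j<i$, let
$$d(j,i)=c(G\cup\{j,i\})-c(G\cup\{j\}).$$
Suppose that $\max R=j<i$. Since the items of each color are consecutive, the color of $i$ occurs in $R$ if and only if $j$ has that color. Therefore
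$$
c(G\cup R\cup\{i\})=c(G\cup R)+d(j,i). \tag{1}
$$

For $i\in J\cup\{0\}$, let $f(i,z)$ be the minimum of $c(G\cup R)$ over the sets $R\subseteq J$ with $\max R=i$ and $\ell(R)=z$. It is $+\infty$ if there is no such set. Thus $f(0,z)$ equals $c(G)$ for $z=(0,0)$, and $+\infty$ otherwise. For $i\in J$, splitting off the last item and applying (1) gives
$$
f(i,z)=\min_{j\in J\cup\{0\},\ j<i}\bigl\{f(j,z-\ell_i)+d(j,i)\bigr\}.
$$
All label sums lie in $\{0,\dots,nA\}\times\{0,\dots,nB\}$. So there are $O(n^3AB)$ entries, and each is computed in $O(n)$ steps. To obtain $R_z$, choose $i$ minimizing $f(i,z)$ and trace the recurrence backwards. $\square$

### 2.2 The Scheme

Discard every item that does not fit in the bin by itself. Let $p_{max}$ be the largest remaining profit, so that $p_{max}\le OPT$. We may assume that some item remains and that $p_{max}>0$, since otherwise the empty set is optimal. Let $q=\lceil1/\varepsilon\rceil+1$.

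Algorithm $\mathcal A$ performs the following for every $G\subseteq I$ with $1\le|G|\le q$.

1. Let $\sigma=\min_{i\in G}s_i$, and let $J=\{i\in I\setminus G: s_i\le\sigma\}$.
2. Give each $i\in J$ the label $\ell_i=(a_i,b_i)$, where
$$
a_i=\left\lfloor \frac{q^2n\,p_i}{p_{max}}\right\rfloor,\qquad b_i=\left\lfloor \frac{n\,s_i}{\sigma}\right\rfloor\quad(b_i=0\text{ if }\sigma=0).
$$
Compute the sets $R_z$ of Lemma 2.1, with $A=q^2n$ and $B=n$.
3. Let $g$ be a least profitable item of $G$. Record as *candidates* the set $G$ and all the sets $(G\setminus\{g\})\cup R_z$.

The output is a most profitable feasible candidate.

### 2.3 Analysis

**Lemma 2.2** *For every nonempty $Q\subseteq I$ there is a candidate $S$ with*
$$
c(S)\le c(Q),\qquad s(S)\le s(Q),\qquad p(S)\ge p(Q)-\frac{p(Q)}{q}-\frac{p_{max}}{q^2}.
$$

**Proof:** If $|Q|\le q$, then $Q$ is itself a candidate. Otherwise, consider the iteration in which $G$ consists of the $q$ items of largest size in $Q$, with ties broken arbitrarily. Then $X=Q\setminus G$ is a subset of $J$. Let $R=R_{\ell(X)}$. By Lemma 2.1, we have $\ell(R)=\ell(X)$ and
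$$
c(G\cup R)\le c(G\cup X)=c(Q). \tag{2}
$$
Each floor in Step 2 loses less than $1$, and each set has at most $n$ items. Hence
$$
\begin{aligned}
s(R)&\le \frac{\sigma}{n}\sum_{i\in R}b_i+\sigma=\frac{\sigma}{n}\sum_{i\in X}b_i+\sigma\le s(X)+\sigma,\\
p(R)&\ge \frac{p_{max}}{q^2n}\sum_{i\in R}a_i=\frac{p_{max}}{q^2n}\sum_{i\in X}a_i\ge p(X)-\frac{p_{max}}{q^2}.
\end{aligned} \tag{3}
$$
The first line also holds when $\sigma=0$, because then all the items of $J$ have size $0$.

The item $g$ is a least profitable one among the $q$ items of $G$, all of which have size at least $\sigma$. So
$$
s_g\ge\sigma\qquad\text{and}\qquad p_g\le p(Q)/q. \tag{4}
$$
Take the candidate $S=(G\setminus\{g\})\cup R$. Deleting an item cannot increase $c$, so (2) gives $c(S)\le c(Q)$. Since $G$ and $R$ are disjoint, (3) and (4) give
$$
\begin{aligned}
s(S)&=s(G)+s(R)-s_g\le s(Q),\\
p(S)&=p(G)+p(R)-p_g\ge p(Q)-\frac{p_{max}}{q^2}-\frac{p(Q)}{q}. \qquad\square
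\end{aligned}
$$

The theorem of Shachnai and Tamir now follows.

**Theorem 2.3** *Algorithm $\mathcal A$ is a PTAS for VPSD with a single bin. For every $0<\varepsilon<1$, it returns a feasible set of profit at least $(1-\varepsilon)OPT$ in $O(\varepsilon^{-2}n^{\lceil1/\varepsilon\rceil+7})$ steps, on numbers of polynomial length.*

**Proof:** Apply Lemma 2.2 to an optimal set $Q$. The resulting candidate $S$ is feasible. Since $p_{max}\le OPT=p(Q)$,
$$
p(S)\ge\Bigl(1-\frac1q-\frac1{q^2}\Bigr)p(Q)\ge\Bigl(1-\frac1{q-1}\Bigr)p(Q)\ge(1-\varepsilon)\,p(Q). \tag{5}
$$
The output is feasible and at least as profitable as $S$.

There are at most $n^q$ choices of $G$. For each of them, Lemma 2.1 takes $O(q^2n^6)$ steps and yields $O(q^2n^4)$ candidates, each of which is evaluated in $O(n)$ steps. The total is $O(q^2n^{q+6})$. Every finite number used is at most a polynomial in $n$ and $q$ times the largest input number. $\square$

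## 3 Two Extensions for a Single Bin

### 3.1 All Capacities at Once

Steps 1–3 never refer to $V$ or $C$. The candidates can therefore be prepared before the bin is known. A related pool of representative solutions for vector knapsack appears in [1, Lemma 4.2].

**Corollary 3.1** *Given the items, the requirements $c_k$, and $0<\varepsilon<1$, one can compute in $O(\varepsilon^{-2}n^{\lceil1/\varepsilon\rceil+8})$ steps a list of subsets of $I$ with the following property. For every $Q\subseteq I$, some set $S$ in the list satisfies $c(S)\le c(Q)$, $s(S)\le s(Q)$ and $p(S)\ge(1-\varepsilon)p(Q)$.*

**Proof:** For each of the at most $n$ positive profit values $\pi$, generate the candidates for the item set $\{i:p_i\le\pi\}$, with $p_{max}=\pi$. List all these candidates and the empty set. If $p(Q)=0$, take $S=\emptyset$. Otherwise, let $\pi$ be the largest profit of an item in $Q$. Then $\pi\le p(Q)$, so Lemma 2.2 and the calculation (5) apply to the run for $\pi$. $\square$

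### 3.2 Items with Several Colors

Suppose now that an item may have several colors. As before, $c(S)$ charges $c_k$ once for each color $k$ that occurs in $S$.

**Corollary 3.2** *The single-bin problem with several colors per item admits a PTAS, provided that the items are given in an order in which those having any one color are consecutive.*

**Proof:** If $\max R=j<i$, then each color of $i$ occurs in $R$ if and only if $j$ has it. Thus (1) still holds. The rest of Section 2 uses only that $c$ is monotone and can be evaluated in polynomial time. $\square$

For example, suppose that the files form a rooted tree, and that a request for a file needs that file and all its ancestors to be stored. Listing the requests by a preorder traversal of the tree gives the required order.
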